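\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Dm}{\Delta_{\min}}

\begin{document}

\begin{center}
{\large\bf Universality classes for the performance of an analog computer:\\
a classification of the even ensembles}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Faybusovich flow solves Linear Programming (LP) problems in continuous
time. For Gaussian data the distribution of its convergence rate is a scaling
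function. Ben-Hur, Feinberg, Fishman and Siegelmann asked whether there are
universality classes, and what they are. The question is answered here for
this flow, for all ensembles of independent, identically distributed data with
a bounded even density, when the numbers of variables and constraints grow in
proportion. The convergence rate has a scaling function if and only if the data
lie in the domain of attraction of a stable law. There is exactly one class for
each index $0<\alpha\le2$, and its scaling function is found explicitly. The
rate has a definite order of magnitude if and only if the data belong to
Feller's class. The limit law of the computation time is also obtained in every
universality class. The proofs rest on a limit theorem for the kernel of a
nearly square random matrix, valid throughout Feller's class.
\end{abstract}

In analog computation a problem is encoded in a vector field, and the answer is
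read from the fixed point that the system approaches \cite{dds}. The cost of
the computation is the time that this takes. With real inputs the time is
unbounded in the worst case, so one studies its distribution over an ensemble
of problems. Nobody knows the ensemble from which practical problems are drawn.
A statistical theory is therefore useful to the extent that one knows which
features of the ensemble affect its predictions.

Ben-Hur, Feinberg, Fishman and Siegelmann \cite{letter,bffs} developed such a
theory for a flow that solves LP problems. For Gaussian data they computed the
distribution of the convergence rate, and found that it depends on the size of
the problem only through a scaling variable. They studied the computation time
numerically. Having in mind the central limit theorem and critical phenomena,
they closed \cite{letter} by asking for the universality classes. Avizrats,
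Feinberg and Fishman \cite{aff} simulated several other even ensembles, and
conjectured that the Gaussian scaling functions hold for a large class of data
of finite variance. In this paper we determine all the classes of ensembles
with a bounded even density. We find which ensembles have a scaling function,
compute these functions, and prove that no others occur.

The LP problem in standard form is
\begin{equation}\label{lp}
\max\{c^Tx:\ x\in\R^n,\ Ax=b,\ x\ge0\},\qquad A\in\R^{m\times n},
\end{equation}
and the flow of Faybusovich \cite{fay} is
\begin{equation}\label{flow}
\frac{dx}{dt}=[X-XA^T(AXA^T)^{-1}AX]\,c,\qquad X={\rm Diag}(x).
\end{equation}
Put $d=n-m$. Let $\cb$ be the optimal basis, $\cn$ its complement, $A_i$ the
columns of $A$, and $B$ the matrix of basic columns. The optimal vertex has
basic part $x^*=B^{-1}b$. For $i\in\cn$ the rates and the barriers are
\begin{equation}\label{defs}
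\Delta_i=c_\cb^TB^{-1}A_i-c_i,\qquad
\beta_i=\sum_{j\in\cb}(B^{-1}A_i)_j\log x_j^* .
\end{equation}
The sign of $\beta_i$ is the one dictated by the formal solution
\cite[Eq.~(8)]{bffs}. As in \cite{letter}, the convergence rate and the
computation time at precision $\epsilon$ are
\begin{equation}\label{T}
\Dm=\min_i\Delta_i,\qquad T=\max_i\frac{\beta_i+|\log\epsilon|}{\Delta_i}.
\end{equation}
The time $T$ comes from an approximation of the flow near its fixed point. We
also treat the exact time $\tau_\epsilon$ at which all $x_i(t)$, $i\in\cn$, are
first at most $\epsilon$. For this we start (\ref{flow}) at the feasible point
that minimizes $\sum_j(x_j\log x_j-x_j)$, a point that does not depend on $c$.

Our ensemble is the following. The entries of $(A,b,c)$ are independent copies
of a variable $\xi$ with a {\em bounded even density}, conditioned on the
existence of an optimal solution. We let $m\to\infty$ with $n=n(m)$ such that
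$d\to\infty$ and $d=O(m)$. These assumptions are in force throughout. We say
that $\Dm$ {\em has a scale} if $\log(\Dm/s_m)$ is tight for some numbers
$s_m>0$. We say that it {\em has a scaling function} if, for some $s_m$, the
ratio $\Dm/s_m$ converges in law to a variable with values in $(0,\infty)$.

Let $\varphi$ be the characteristic function of $\xi$. Let $1/a_m$ be the
smallest positive root of $m(1-\varphi)=1$, and put
\[
\Psi_m(t)=m\,(1-\varphi(t/a_m)),\qquad U(t)=\E[\xi^2;\,|\xi|\le t].
\]
The law of $\xi$ is in the {\em domain of attraction} $\cd_\alpha$ of the stable
law of index $\alpha\in(0,2]$ if $\Psi_m(t)\to|t|^\alpha$. Then
$a_m=m^{1/\alpha+o(1)}$. The law is in {\em Feller's class} if
\begin{equation}\label{feller}
\limsup_{t\to\infty}\ t^2\,\cp(|\xi|>t)/U(t)<\infty .
\end{equation}
This class contains every $\cd_\alpha$ \cite{feller}. We write $g,g'$ for
standard Gaussian variables and $\bg$ for a standard Gaussian vector. We write
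$S_\alpha$ for the positive variable with
$\E e^{-sS_\alpha}=e^{-s^{\alpha/2}}$, so that $S_2=1$. Such auxiliary variables
are always independent. Our main result is the following.

\begin{theorem}\label{main}
Let $\xi$ have a bounded even density.
\begin{enumerate}
\item[(i)] $\Dm$ has a scale if and only if $\xi$ is in Feller's class. The
scale is then $a_m/d$.
\item[(ii)] $\Dm$ has a scaling function if and only if $\xi\in\cd_\alpha$ for
some $\alpha\in(0,2]$.
\item[(iii)] Let $\xi\in\cd_\alpha$, and define
\[
x_\Delta=\frac{2\,\Gamma(1+1/\alpha)}{\pi\sigma_\alpha}\,
\frac{(n-m)\Delta}{a_m},\qquad
\sigma_\alpha=\left(\frac{\Gamma(1+\alpha)}{\Gamma(1+\alpha/2)^2}\right)^{1/\alpha}.
\]
Then, with $x_\Delta>0$ held fixed,
\begin{equation}\label{Falpha}
\cp(\Dm<\Delta)\longrightarrow
\cf_\alpha(x_\Delta)=1-\E\exp\left(-x_\Delta|g|\sqrt{2/S_\alpha}\right).
\end{equation}
No two of the functions $\cf_\alpha$ are related by a change of scale.
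\end{enumerate}
\end{theorem}

The functions $\cf_\alpha$ can be made more explicit. From
$\E S_\alpha^{-s}=\Gamma(1+2s/\alpha)/\Gamma(1+s)$ and the duplication formula,
\begin{equation}\label{mom}
\E\left|g\sqrt{2/S_\alpha}\right|^s
=\frac{\Gamma(1+s)\,\Gamma(1+s/\alpha)}{\Gamma(1+s/2)^2}\qquad(s\ge0).
\end{equation}
For $\alpha>1$ this gives a convergent series. For $\alpha=1$ one can use
$S_1=1/(2g'^2)$ and polar coordinates. The results are
\[
1-\cf_\alpha(x)=\sum_{k\ge0}\frac{\Gamma(1+k/\alpha)}{\Gamma(1+k/2)^2}(-x)^k,
\qquad
1-\cf_1(x)=\frac2\pi\,\frac{\arccos 2x}{\sqrt{1-4x^2}},
\]
the latter continued analytically to $x\ge1/2$. For data of unit variance
$a_m\sim\sqrt{m/2}$, and we recover the function
$\cf_2(x)=1-e^{x^2}{\rm erfc}(x)$ and the scaling variable of \cite{letter}. For
standard Cauchy data $x_\Delta=\frac12(n/m-1)\Delta$, so at fixed $n/m$ the rate
does not decrease with the size. Data with the tail
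$\cp(|\xi|>t)=t^{-1}(1+\frac12\sin\log t)$ have a scale but no scaling function.
Data with the tail $1/\log t$ have no scale.

To prove the classification we compute all the limits that occur in Feller's
class. Call a sequence of values of $m$ {\em regular} if $\Psi_m$ converges
along it, locally uniformly, to a function $\Psi$. In Feller's class every
sequence has a regular subsequence. Put $\psi(s)=\E\Psi(\sqrt s\,g)$, and
consider the following equation for the law of a positive variable $h$:
\begin{equation}\label{rde}
\E\,e^{-s/h}=\exp\left(-\E\,\psi(sh)\right),\qquad s\ge0 .
\end{equation}

\begin{theorem}\label{limits}
Let $\xi$ have a bounded even density and be in Feller's class, and let
$m\to\infty$ along a regular sequence. Then (\ref{rde}) has exactly one solution
with finite mean. Put $Z=\sqrt h\,g$, $\zeta=\E|Z|$ and
$\zeta'=\E[|Z|\log|Z|]$. For $x>0$,
\begin{equation}\label{rate}
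\cp\left(\Dm>x\,a_m/d\right)\longrightarrow\E\,e^{-x\zeta|Z|/\sqrt2}.
\end{equation}
If $|\log\epsilon|=o(m)$, then for $t>0$,
\begin{equation}\label{time}
\cp\left(T\le t\,\frac{md}{a_m}\right)\longrightarrow\E\,e^{-Y/t},\qquad
Y=\frac{\big|\zeta'-\zeta\log|Z|\big|}{\pi}\,\sqrt{\frac{h'}2}\;
\frac{|g|}{g^2+g'^2}\;\frac{\chi_2}{\chi_3}.
\end{equation}
Here $h'$ is a copy of $h$, $\chi_k$ is the length of a standard Gaussian vector
in $\R^k$, the variables $h,h',g,g',\chi_2,\chi_3$ are independent, and $g$ is
the variable that appears in $Z$. If $\log m\ll\log(1/\epsilon)\ll m$, then
(\ref{time}) holds also with $\tau_\epsilon$ in place of $T$.
\end{theorem}

For $\xi\in\cd_\alpha$ the full sequence is regular, and by (\ref{mom}) the
solution of (\ref{rde}) is $h=\sqrt2/(\sigma_\alpha S_\alpha)$. Substitution in
(\ref{rate}) gives (\ref{Falpha}). Substitution in (\ref{time}) gives the
scaling function of the computation time, which also depends only on $\alpha$.
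At fixed $n/m>1$ this time is of order $m^{2-1/\alpha+o(1)}$. For finite
variance the order is $m^{3/2}$, larger than the order $m\log m$ suggested by
the simulations in \cite{letter,aff}.

The variable $h$ enters through the following result of random matrix theory.

\begin{theorem}\label{kernel}
Under the assumptions of Theorem \ref{limits}, let $M$ be a $p\times q$ matrix
of independent copies of $\xi$, where $p-m$ and $q-m$ are fixed and
$k=q-p\ge1$. Let the columns of $W$ be an orthonormal basis of $\ker M$. Then
the empirical distribution of the rows of $\sqrt{q\,\E h}\,W$ converges in
probability to the law of $\sqrt h\,\bg$ on $\R^k$. Its fourth moment is bounded
in probability.
\end{theorem}

Several earlier results are close to Theorem \ref{kernel}. Nguyen and Vu
\cite{nv} proved that the null vector has asymptotically Gaussian coordinates
when the entries are subgaussian. For exactly stable entries Girko found the law
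of a ratio of two coordinates (see \cite{feinberg}). Aggarwal, Lopatto and
Marcinek \cite{alm} obtained a multiple of $g/\sqrt{S_\alpha}$ as the limit, in
moments, of a coordinate of the median eigenvector of a symmetric L\'evy matrix.
Louvaris \cite{louvaris} proved delocalization and universality of the least
singular value in the nonsymmetric case. These last two papers assume that the
entries are stable up to a term of finite variance, and exclude a countable set
of $\alpha$. Equation (\ref{rde}) is the zero energy form of the recursion for
the resolvent of a heavy-tailed matrix \cite{bcc}. For the converse in Theorem
\ref{main} we need it for a general $\Psi$, where it has no explicit solution,
and we must prove uniqueness.

The proofs are given in four appendices. Appendix A shows that the kernel is
delocalized. It linearizes quadratic forms by a Gaussian integral, as in
\cite{bg}. Appendix B proves Theorem \ref{kernel} by projecting a few rows on
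the kernel of the others, a device of Tao and Vu \cite{tv}. Typical rows do not
have Gaussian projections, but the rows that happen to contain no large entry
do. These rows force rotation invariance, and typical columns then give
(\ref{rde}). Appendix C derives the distributions of the rate and of the time.
Appendix D proves that the conditions in Theorem \ref{main} are necessary.

In summary, for these ensembles the analogy with the central limit theorem drawn
in \cite{letter} is exact. The convergence rate has a scaling function precisely
when normalized sums of the data have a nondegenerate limit law. Two ensembles
share a scaling function precisely when they share that law, up to scale. The
classes cannot be merged by a change in the unit of time. Indeed, replacing $c$
by $c/a_m$ gives the scales $1/d$ and $md$ in every class, but the functions
$\cf_\alpha$ remain different. Some questions are not addressed here. Does a
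limit law for $T$ alone force $\xi\in\cd_\alpha$? What are the classes for data
that are not even, or for the diluted ensembles of \cite{aff} when the dilution
grows with the size?

\appendix

\section{Delocalization of the kernel}

In Appendices A--C, except in Lemma \ref{signs}, $\xi$ is in Feller's class and
$m$ is large. The letters $C$ and $c_0$ denote positive constants, independent
of $m$, that may change from line to line. The matrix $M$ is $p\times q$, with
$p-m$ and $q-m$ fixed, and has independent entries distributed as $\xi/a_m$. The
letter $r$ denotes a vector of $m+O(1)$ such entries. All these matrices have
full rank almost surely.

Let $Q(t)=\E\min(\xi^2/t^2,1)$, so that $-tQ'(t)=2U(t)/t^2$. By (\ref{feller})
there is $\gamma\in(0,\frac12]$ such that $U(t)/t^2\ge\gamma Q(t)$ for large
$t$. Hence, for large $t$, the function $t^{2\gamma}Q(t)$ decreases, $t^2Q(t)$
increases, and $1-\varphi(1/t)\asymp Q(t)$. It follows that $mQ(a_m)\asymp1$,
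that $c_0\sqrt m\le a_m\le Cm^{1/(2\gamma)}$, and that
\begin{align}
\Psi_m(t)&\le C(|t|^{2\gamma}+t^2)&&(t\in\R),\label{up}\\
|\varphi(t/a_m)|&\le\exp\left(-c_0\min(|t|^{2\gamma}/m,1)\right)&&(|t|\ge1).
\label{low}
\end{align}
For (\ref{low}) we also used that $|\varphi|$ is bounded away from $1$ outside
any neighborhood of $0$, since $\xi$ has a density.

By (\ref{up}), sums of $m$ copies of $\xi/a_m$ are tight. So regular
subsequences exist, and $e^{-\Psi}$ is the characteristic function of a
symmetric infinitely divisible law. The L\'evy--Khintchine formula gives
\begin{equation}\label{lk}
\psi(s)=b_0s+\int_0^\infty(1-e^{-sw})\,\Pi(dw),\qquad b_0\ge0,
\end{equation}
and shows that $\psi$ determines $\Psi$. By (\ref{low}), $\psi(\infty)=\infty$.
Thus $b_0>0$ or $\Pi$ has infinite mass.

For a symmetric matrix $H$ with diagonal entries
$H_{(1)}\ge H_{(2)}\ge\cdots$, put
\[
\mu(H)=\max_k\,(k/m)^{1/\gamma}H_{(k)} .
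\]

\begin{lemma}\label{quad}
Let $H$ be deterministic, with $0\le H\le I$.
\begin{enumerate}
\item[(a)] If $\tr H\le m\theta$, then $\cp(r^THr>t\theta)\le Ct^{-\gamma}$ for
$t>0$.
\item[(b)] For each integer $D\ge1$ there is $\kappa_0\ge1$ such that
$\mu(H)\ge\mu\ge\kappa_0/m$ implies $\E(m^{-2}+r^THr)^{-D}\le C\mu^{-D}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(G_j)$ be a centered Gaussian vector with covariance $H$. Then
\begin{equation}\label{lin}
\E e^{-s\,r^THr/2}=\E\prod_j\varphi(\sqrt s\,G_j/a_m).
\end{equation}
By (\ref{up}) and Jensen's inequality, this differs from $1$ by at most
$C((s\theta)^\gamma+s\theta)$. The choice $s=1/(t\theta)$ gives (a).

For (b), choose a set $J$ of $k$ indices on which
$H_{jj}\ge\ell:=\mu(m/k)^{1/\gamma}$. Since $\ell\le1$, we have $k\ge\sqrt m$.
Also $k\ell\ge m\mu/2\ge\kappa_0/2$. The correlation matrix of $(G_j)_{j\in J}$
has trace $k$ and norm at most $1/\ell$. So the mean square of its entries is at
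most $1/(k\ell)\le2/\kappa_0$.

Put $l=4D+4$. Call a tuple in $J^l$ good if its pairwise correlations are at
most $1/(2l)$ in absolute value. If $\kappa_0$ is large, the fraction of tuples
that are not good is at most $2^{-l-1}$. The correlation matrix of a good tuple
is at least $I/2$. For $u\ge2$, call $j$ small if $|G_j|\le u^{-1/4}\sqrt\ell$.
A given good tuple consists of small indices with probability at most
$Cu^{-D-1}$. If at least half of $J$ is small, then at least a fraction
$2^{-l-1}$ of all tuples are good and consist of small indices. By Markov's
inequality this has probability at most $Cu^{-D-1}$.

Otherwise $(u/\mu)G_j^2\ge u^{1/2}(m/k)^{1/\gamma}\ge1$ on half of $J$. By
(\ref{low}), the product in (\ref{lin}) at $s=u/\mu$ is then at most
$\exp(-c_0\min(u^{\gamma/2},k))$. Therefore
\[
\E e^{-u\,r^THr/(2\mu)}\le Cu^{-D-1}+e^{-c_0\sqrt m}\qquad(u\ge2).
\]
Insert this in $y^{-D}=\Gamma(D)^{-1}\int_0^\infty u^{D-1}e^{-uy}du$, with
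$y=(m^{-2}+r^THr)/(2\mu)$. We get
$\E y^{-D}\le C+(2\mu m^2)^De^{-c_0\sqrt m}\le C$, since $\mu\le2$.
\end{proof}

Let $P$ be the orthogonal projection on $\ker M$, and put
$\Lambda(M)=m\sum_jP_{jj}^2$.

\begin{lemma}\label{deloc}
(a) If $q>p$, then $\cp(\Lambda(M)>t)\le Ct^{-c_0}$ for $t>0$.

(b) Let $M$ be square and let $r$ be an independent column. For every $\delta>0$
and integer $D\ge1$ there is an event $\cg$, determined by $M$, such that
$\cp(\cg)\ge1-\delta$ and $\E[\Lambda([M,r])^D;\cg]\le C(\delta,D)$.
\end{lemma}

\begin{proof}
Let $q\ge p$. For $\kappa$ between a large constant and $q^{2/3}$, put
\[
\eta=\kappa/m,\qquad\lambda=\sqrt\kappa,\qquad\mu_*=\eta\lambda^{-1-\gamma/4},
\]
\[
R=\eta^2(M^TM+\eta^2)^{-1},\qquad L=\eta^2(MM^T+\eta^2)^{-1}.
\]
Then $P\le R\le I$, $0\le L\le I$ and $\tr R-\tr L=q-p$. The number
$m\mu_*=\lambda^{1-\gamma/4}$ is large. Let $L^{(j)}$ be defined like $L$ with
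the column $M_j$ deleted. It is independent of $M_j$, and it satisfies
$L^{(j)}\ge L$ and $\tr L^{(j)}\le\tr L+1$. The Schur complement formula reads
\begin{equation}\label{schur}
R_{jj}=\frac{\eta^2}{\eta^2+M_j^TL^{(j)}M_j}.
\end{equation}
Since $\mu(L^{(j)})\ge\mu(L)$, Lemma \ref{quad}(b) gives
\begin{equation}\label{U}
\E[R_{jj}^D;\ \mu(L)\ge\mu]\le C(\eta^2/\mu)^D\qquad(\mu\ge\kappa_0/m).
\end{equation}
Both formulas remain true with $R,L$ exchanged and rows in place of columns.

Apply Lemma \ref{quad}(a), with $\theta=4\eta\lambda$, to the formula
(\ref{schur}) for $L_{ii}$. It shows that the event
$\{\tr R\le3\kappa^{3/2},\ L_{ii}<4^{1/\gamma}\mu_*\}$ has probability at most
$C\lambda^{-\gamma^2/4}$. If $\mu(L)<\mu_*$, then at least half of the $L_{ii}$
are below $4^{1/\gamma}\mu_*$. By Markov's inequality,
\begin{equation}\label{Lo}
\cp\left(\tr R\le3\kappa^{3/2},\ \mu(L)<\mu_*\right)\le C\kappa^{-c_0}.
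\end{equation}

We claim that the event $\Omega_\kappa=\{\kappa^{3/2}<\tr R\le3\kappa^{3/2}\}$
has probability at most $C\kappa^{-c_0}$. On this event
$m^{-1}\sum_iL_{ii}^2\ge c_0\eta^2\lambda^2$. By (\ref{U}) for $L$, the part of
$\Omega_\kappa$ where $\mu(R)\ge\eta$ has probability at most $C\lambda^{-2}$.
On the remaining part, at most $m(3/\lambda)^\gamma$ of the $R_{jj}$ exceed
$\eta\lambda/3$, and these entries sum to at least $m\eta\lambda/2$. Hence
\[
m^{-1}\sum_jR_{jj}^2\ge c_0\eta^2\lambda^{2+\gamma}.
\]
By (\ref{U}), the expectation of the left side on $\{\mu(L)\ge\mu_*\}$ is at
most $C\eta^2\lambda^{2+\gamma/2}$. Markov's inequality and (\ref{Lo}) now prove
the claim.

The trace of $R$ increases with $\kappa$ and is at most $q$. If
$\tr R>\kappa^{3/2}$, take the largest $i$ for which this inequality holds with
$2^i\kappa$ in place of $\kappa$. Then $\Omega_{2^i\kappa}$ occurs, because
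$2^{3/2}<3$. Summing over $i$ and using (\ref{Lo}) again, we obtain
\begin{equation}\label{good}
\cp(\mu(L)<\mu_*)\le C\kappa^{-c_0}.
\end{equation}
By (\ref{U}) and (\ref{good}),
$\cp(\Lambda>t)\le C\kappa^{-c_0}+C\kappa^4/t$. Since $\Lambda\le(q-p)m$, the
choice $\kappa=t^{1/5}$ proves (a).

For (b), fix a large $\kappa$ and let $\cg=\{\mu(L)\ge\mu_*\}$. On $\cg$ there
are $k$ diagonal entries of $L$ of size at least $\ell=\mu_*(m/k)^{1/\gamma}$,
and $k\ell\ge4$. Adding a column subtracts from $L$ a nonnegative matrix of
trace at most $1$. So at most $2/\ell\le k/2$ of these entries drop below
$\ell/2$, and the new value of $\mu(L)$ is at least $2^{-1-1/\gamma}\mu_*$. Now
apply (\ref{U}) to $[M,r]$ with the exponent $2D$, and use Jensen's inequality.
\end{proof}

\section{The distribution of the kernel}

For a unit vector $u\in\R^q$, let $\nu_u$ be the empirical distribution of the
numbers $\sqrt q\,u_j$.

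\begin{lemma}\label{iso}
Let $q>p$, let $f$ be bounded and $1$-Lipschitz, and put $G(u)=\int f\,d\nu_u$.
The oscillation of $G$ on the unit sphere of $\ker M$ tends to $0$ in
probability.
\end{lemma}

\begin{proof}
The function $G$ is $1$-Lipschitz, and $k=q-p$ is fixed. So it suffices to show
that $\E|G(u)-G(u')|\to0$ for two independent uniform points $u,u'$ of this
sphere.

Put $\delta=(\log m)^{-1/4}$. Call a row {\em light} if all its entries are at
most $\delta$ in absolute value. Since $Q(\delta a_m)\le C\delta^{-2}/m$, a row
is light with probability $\pi_m\ge e^{-C\sqrt{\log m}}$. The entries of a row
conditioned to be light are independent and even, with variance
\[
v\ge U(\delta a_m)/a_m^2\ge\gamma\delta^2Q(\delta a_m)
\ge c_0\delta^{2-2\gamma}/m .
\]
Fix $K$. Choose $K$ row positions at random, and condition the rows in these
positions to be light. The new law of $M$ has density
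$\binom NK\big/\big(\binom pK\pi_m^K\big)$ with respect to the old one, where
$N$ is the number of light rows. Under the old law $N$ is binomial with mean
$p\pi_m\to\infty$, so this density tends to $1$ in probability. The total
variation distance between the laws thus tends to $0$, and we may use the new
law.

Let the columns of $V$ be an orthonormal basis of the kernel of the other $p-K$
rows. Let $V_j\in\R^{K+k}$ be the rows of $V$. For a chosen row $y$, the vector
$\sum_jV_jy_j/\sqrt v$ has conditional covariance $I$. Its $j$th term has length
at most $C\delta^\gamma\sqrt m\,|V_j|$. The sum of the fourth moments of the
terms is therefore at most $C\delta^{2\gamma}m\sum_j|V_j|^4$. This tends to $0$
in probability by Lemma \ref{deloc}(a).

By Lyapunov's theorem, the $K$ projected rows are, given $V$, asymptotically
independent standard Gaussian vectors. Hence $u=V\theta$, where the conditional
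law of $\theta$ tends in probability to the uniform law on the sphere of
$\R^{K+k}$. By the Poincar\'e inequality on this sphere, the $1$-Lipschitz
function $\theta\mapsto G(V\theta)$ has variance at most $1/K$. Comparing $G(u)$
and $G(u')$ with its mean gives $\limsup\E|G(u)-G(u')|\le2/\sqrt K$. Now let
$K\to\infty$.
\end{proof}

Let $\rho\ne\delta_0$ be the law of a variable $h\ge0$ with finite mean. With
the notation of (\ref{lk}), put
\begin{equation}\label{S}
S=b_0\,\E h+\sum_iw_ih_i ,
\end{equation}
where $(w_i)$ is a Poisson process of intensity $\Pi$ and the $h_i$ are
independent copies of $h$. Then $\E e^{-sS}=\exp(-\E\psi(sh))$, and $0<S<\infty$
almost surely. Let $\ct\rho$ be the law of $1/S$. Equation (\ref{rde}) says that
$\ct\rho=\rho$. The map $\ct$ reverses the stochastic order $\preceq$, and it
turns a dilation by $\lambda$ into a dilation by $1/\lambda$.

The variable $S$ describes the projection of a typical row or column. Suppose
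that deterministic vectors $y_j\in\R^k$ have empirical distributions with
bounded fourth moments, converging to the law of $\sqrt h\,\bg$. Then, along a
regular sequence,
\begin{equation}\label{proj}
\sum_jr_jy_j\ \Longrightarrow\ \sqrt{2S}\,\bg .
\end{equation}
Indeed, $\max|y_j|=O(m^{1/4})$. By (\ref{up}), the characteristic function
$\prod_j(1-\Psi_m(\theta\cdot y_j)/m)$ therefore tends to
$\exp(-\E\psi(|\theta|^2h))=\E e^{-S|\theta|^2}$.

\begin{lemma}\label{uniq}
There is at most one pair $(\rho,\rho')$ of laws on $(0,\infty)$, both of mean
$1$, such that $\rho$ is a dilation of $\ct\rho'$ and $\rho'$ is a dilation of
$\ct\rho$.
\end{lemma}

\begin{proof}
Let $\ce$ be a standard exponential variable. For independent $h\sim\rho$ and
$h'\sim\rho'$, put $I(\rho,\rho')=\E\psi(\ce hh')$. This functional is
symmetric. Where it is finite, it is strictly increasing in each argument. For
every $\rho$ of finite mean,
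\begin{equation}\label{one}
I(\ct\rho,\rho)=1 .
\end{equation}
To see this, put $\Phi(s)=\E\psi(sh)$. Then $\cp(\ce/S>s)=e^{-\Phi(s)}$, so
$\Phi(\ce/S)$ is standard exponential. Its mean is the left side of (\ref{one}).

Take two pairs as in the statement, with second members $\rho_1',\rho_2'$. Put
$\rho_i=\ct\rho_i'$. Then $\ct\rho_i$ is a dilation of $\rho_i'$. By (\ref{one}),
$I(\rho_i,\ct\rho_i)=1=I(\rho_i,\rho_i')$, so $\ct\rho_i=\rho_i'$. Form the meet
$\sigma=\rho_1\wedge\rho_2$ and the join $\sigma'=\rho_1'\vee\rho_2'$ in the
stochastic order. Then $\sigma'\preceq\ct\sigma$.

Suppose that $\rho_1'\ne\rho_2'$. Couple variables $h_1',h_2'$ with these laws
through their quantiles, so that $\max(h_1',h_2')$ has law $\sigma'$. Their
means are equal, so each exceeds the other with positive probability. Form the
sums (\ref{S}) for $h_1'$, $h_2'$ and their maximum, with the same Poisson
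process. Since $b_0>0$ or $\Pi$ is infinite, the third sum is almost surely
strictly larger than both of the others. Hence $\ct\sigma'\preceq\sigma$ and
$\ct\sigma'\ne\sigma$. This gives the contradiction
\[
1=I(\ct\sigma',\sigma')<I(\sigma,\sigma')\le I(\sigma,\ct\sigma)=1 .
\]
So $\rho_1'=\rho_2'$, and then the first members agree as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{kernel} and of the assertion about (\ref{rde})]
Realize all matrices as upper left corners of one infinite array. Any two right
kernels, padded with zeros, lie in the kernel of the corner that has the smaller
number of rows and the larger number of columns. By Lemma \ref{iso}, all unit
vectors of all these kernels have asymptotically the same $\nu_u$. The same is
true of the left kernels.

Pass to a subsequence along which these two empirical distributions converge
jointly in law, to random measures $\nu$ and $\nu'$. They are even, and by Lemma
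\ref{deloc}(a) they have second moment $1$. By the Cram\'er--Wold theorem, the
empirical distribution of the rows of $\sqrt q\,W$ converges, jointly with them,
to the measure on $\R^k$ with Fourier transform $\hat\nu(|\theta|)$. So this
function is positive definite in every dimension $k$. By Schoenberg's theorem
\cite{schoenberg} it is a mixture of the functions $e^{-h|\theta|^2/2}$,
$h\ge0$. Thus the limit is the law of $\sqrt h\,\bg$, where $h$ has a random law
$\rho$ of mean $1$. The left kernels give a random law $\rho'$ in the same way.

Now let $M$ be $m\times(m+1)$, and let $u$ be its unit null vector with a random
sign. Number the columns from the last one, and fix $K$. Let $V$ be an
orthonormal basis of the left kernel of $M$ with the columns
$M_1,\dots,M_{K+1}$ removed. The vectors $z_j=\sqrt m\,V^TM_j\in\R^K$ satisfy
\[
\sum_{j\le K+1}u_jz_j=0 .
\]
By (\ref{proj}) they converge to $\sqrt{2S_j}\,\bg_j$. Given $\rho'$, these
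limits are independent and $1/S_j$ has law $\ct\rho'$. The null vector of a
Gaussian matrix has a uniform direction. Hence the ratios $u_j/u_1$ converge
jointly to $Y_j/Y_1$, where $Y_j=g_j/\sqrt{S_j}$. This holds for every $K$.

On the other hand, the coordinates of $u$ are exchangeable. So the numbers
$\sqrt m\,u_j$ converge jointly to variables $U_j$ that, given $\nu$, are
independent with law $\nu$. Along a further subsequence both convergences hold
together, and $U_j=U_1Y_j/Y_1$ for all $j$. Since $\nu\ne\delta_0$, we have
$U_1\ne0$. By the law of large numbers, $\nu$ is a dilation of the conditional
law of $Y_j$. In other words, $\rho$ is a dilation of $\ct\rho'$. By
transposition, $\rho'$ is a dilation of $\ct\rho$.

By Lemma \ref{uniq}, the pair $(\rho,\rho')$ is deterministic, does not depend
on the subsequence, and equals $(\rho',\rho)$. So $\ct\rho$ is a dilation of
$\rho$, and exactly one dilation of $\rho$ is fixed by $\ct$. By the same lemma,
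every fixed point of finite mean is a dilation of $\rho$. The bound on the
fourth moment is Lemma \ref{deloc}(a).
\end{proof}

\section{The distributions of the rate and of the time}

From now on $h$ is the solution of (\ref{rde}), so that $S$ in (\ref{proj}) has
the law of $1/h$. We first remove the conditioning by the reflection argument of
\cite{bffs}. For an arbitrary basis, define $\Delta_i$ and $\beta_i$ by
(\ref{defs}), with $\log x$ replaced by $f(x)={\rm sgn}(x)\log|x|$.

\begin{lemma}\label{signs}
Consider the quantities $|\Delta_i|$, $\beta_i/\Delta_i$, $|x_j^*|$ and
$|(B^{-1}A_i)_j|$. For any even density, their joint law at the optimal basis of
the conditioned ensemble is, up to relabeling, their joint law at a fixed basis
of the unconditioned ensemble.
\end{lemma}

\begin{proof}
Almost surely, an optimum exists if and only if exactly one basis has $x^*>0$
and all $\Delta_i>0$. The columns are exchangeable, so we may condition on this
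basis being a fixed one. For $j\in\cb$, changing the sign of $(A_j,c_j)$ changes
the sign of $x_j^*$ and preserves all $\Delta_i,\beta_i$. For $i\in\cn$, changing
the sign of $(A_i,c_i)$ changes the sign of $(\Delta_i,\beta_i)$. These $2^n$
sign changes preserve the law of the data and the listed quantities. Exactly one
of them makes the fixed basis optimal.
\end{proof}

We therefore work with unconditioned data and $\cn=\{1,\dots,d\}$. We put
$\Dm=\min_i|\Delta_i|$ and $T_0=\max_i\beta_i/\Delta_i$. These extremes depend
on events of probability of order $1/d$, so we need a local limit theorem. Its
proof follows the classical method \cite[Ch.~10]{breiman}.

\begin{lemma}\label{llt}
Let $y,z\in\R^{m+1}$ be deterministic. Suppose that $(y\cdot r,z\cdot r)$
converges to a law with characteristic function $\chi$, and that
$|y_j|\ge\delta$ for at least $\delta m$ indices, where $\delta>0$ is fixed.
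Then $d$ times the law of $(d\,y\cdot r,\ z\cdot r)$ converges vaguely to
${\rm Leb}\otimes\varpi$. Here $\varpi$ is the finite measure with Fourier
transform $\hat\varpi(\omega)=(2\pi)^{-1}\int\chi(\theta,\omega)\,d\theta$.
\end{lemma}

\begin{proof}
Let $\chi_m(\theta,\omega)=\prod_j\varphi((\theta y_j+\omega z_j)/a_m)$. There is
$\omega_0>0$ with $|\chi_m(0,\omega_0)|\ge\frac12$ for large $m$. By (\ref{low}),
$|z_j|\le C$ for all but $\delta m/2$ indices. By (\ref{low}) again, for
$\omega$ in a bounded set,
\[
|\chi_m(\theta,\omega)|\le Ce^{-c_0|\theta|^{2\gamma}}+e^{-c_0m}.
\]
Let $\phi$ be continuous and integrable, with a Fourier transform $\hat\phi$ of
compact support. Since $d=O(m)$, dominated convergence gives
\[
d\;\E\left[\phi(d\,y\cdot r)\,e^{i\omega z\cdot r}\right]
=\frac1{2\pi}\int\hat\phi(\theta/d)\,\chi_m(\theta,\omega)\,d\theta
\longrightarrow\hat\varpi(\omega)\int\phi .
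\]
Apply this to $\phi(x)=\phi_0(x)e^{isx}$, where $\phi_0$ is a strictly positive
function of this kind. The limit is continuous in $(s,\omega)$. By L\'evy's
continuity theorem, our measures multiplied by $\phi_0(x)$ converge weakly,
which proves the lemma.
\end{proof}

When $y$ and $z$ are random we apply the lemma conditionally, after passing to
subsequences and to an almost surely convergent representation.

\medskip\noindent{\bf The rate.}
Put $r_i=(A_i,c_i)/a_m$ for $i\in\cn$. Then
\begin{equation}\label{yz}
\begin{aligned}
\hat\Delta_i&:=\Delta_i/a_m=y\cdot r_i,&\qquad y&=(B^{-T}c_\cb,-1),\\
\hat\beta_i&:=\beta_i/m=z\cdot r_i,& z&=(a_m/m)\,(B^{-T}f(x^*),0).
\end{aligned}
\end{equation}
The $r_i$ are independent of each other and of $(y,z)$. We have
$y=-u/u_{m+1}$, where $u$ is a null vector of $[B^T,c_\cb]$ of length
$\sqrt{(m+1)\E h}$. By Theorem \ref{kernel} and exchangeability,
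$|u_{m+1}|\Rightarrow|Z|$. By (\ref{proj}), the conditional law of $u\cdot r_i$
tends to that of $\sqrt{2/h}\,g$, whose density at $0$ is $\zeta/(2\sqrt2)$.
Lemma \ref{llt}, applied to the pair $(u,0)$, gives
\[
\cp(\Dm>xa_m/d\mid u)
=\Big(1-\cp\big(d\,|u\cdot r_1|\le x|u_{m+1}|\ \big|\ u\big)\Big)^d
\Longrightarrow e^{-x\zeta|Z|/\sqrt2}.
\]
This proves (\ref{rate}). Every sequence has a regular subsequence, so it also
proves that $a_m/d$ is a scale.

\medskip\noindent{\bf Two estimates.}
Let $u$ be a unit vector and $\Lambda=m\sum u_j^4$. By the Cauchy--Schwarz
inequality, $mu_j^2\ge\frac14$ for at least $m/(4\Lambda)$ indices. By
(\ref{low}), the characteristic function of $\sqrt m\,u\cdot r$ is at most
$\exp(-c_0\min(|\theta|^{2\gamma},m)/\Lambda)$ in modulus for $|\theta|\ge2$.
Esseen's inequality $\cp(|X|\le s)\le Cs\int_{-1/s}^{1/s}|\E e^{i\theta X}|\,d\theta$
then gives
\begin{equation}\label{ball}
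\cp(|\sqrt m\,u\cdot r|\le s)\le C(s+1/m)\,\Lambda^{1/(2\gamma)} .
\end{equation}

Next let $X$ be an entry of $x^*$ or of $B^{-1}A_i$. By Cramer's rule
$X=(w\cdot r)/(w\cdot r')$. Here $w$ is a normal, of length $\sqrt m$, to $m-1$
columns of $B$, and $r,r'$ are independent of $w$. Lemma \ref{quad}(a) gives
$\cp(|w\cdot r|>t)\le Ct^{-2\gamma}$. By (\ref{ball}) and Lemma \ref{deloc}(a),
$\cp(|w\cdot r|\le s)\le C(s+1/m)^{c_0}$. This probability is also at most
$Csa_m$, because some $|w_j|\ge1$ and the density of $\xi$ is bounded. Using the
second bound for $s\le m^{-1/\gamma}$ and the first otherwise, we get $Cs^{c_0}$
for all $s$. Hence
\begin{equation}\label{logtail}
\cp\left(\big|\log|X|\big|>t\right)\le Ce^{-c_0t},\qquad\E|f(x^*)|^2\le Cm .
\end{equation}

\medskip\noindent{\bf The joint law of rates and barriers.}
Fix $K$, and apply Theorem \ref{kernel} to $[-b,A_1,\dots,A_K,B]$. Choose the
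orthonormal basis of the kernel uniformly at random. Denote the rescaled rows by
$w_0,w_1,\dots,w_K$ and $w_j$, $j\in\cb$. They are exchangeable, so
$w_0,\dots,w_K$ converge to independent vectors $\sqrt{h_i}\,\bg_i\in\R^{K+1}$.
Let $\theta_0,\dots,\theta_K$ be the basis dual to $w_0,\dots,w_K$. For
$j\in\cb$ we have $x_j^*=w_j\cdot\theta_0$ and
$(B^{-1}A_i)_j=-w_j\cdot\theta_i$. Therefore
\[
\hat\Delta_i=-\theta_i\cdot\frac1{a_m}\sum_{j\ne0}c_jw_j,\qquad
\hat\beta_i=-\theta_i\cdot\frac1m\sum_{j\in\cb}w_jf(w_j\cdot\theta_0).
\]
The vector $c$ is independent of the kernel. By (\ref{proj}), the first
normalized sum tends to an independent vector $\sqrt{2/h'}\,\bg'$. The terms of
the second sum are uniformly integrable with respect to the empirical
distribution, by the fourth moment bound and (\ref{logtail}). The singularity of
$f$ is a null set for the limit law. By rotation invariance, the second
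normalized sum is asymptotic to
$(\zeta'+\zeta\log|\theta_0|)\,\theta_0/|\theta_0|$.

We compute the limit. Let $e$ be a unit normal to $\bg_1,\dots,\bg_K$, and let
$\vartheta_1,\dots,\vartheta_K$ be their dual basis in $e^\perp$. Put
\[
g=\bg_0\cdot e,\quad g'=\bg'\cdot e,\quad
\lambda_i=\bg_0\cdot\vartheta_i,\quad\lambda_i'=\bg'\cdot\vartheta_i,\quad
Z=\sqrt{h_0}\,g .
\]
In the limit $\theta_0=e/Z$ and
$\theta_i=(\vartheta_i-e\lambda_i/g)/\sqrt{h_i}$. Hence, jointly for $i\le K$,
\begin{equation}\label{joint}
(\hat\Delta_i,\hat\beta_i)\Longrightarrow\frac1{\sqrt{h_i}}
\left(\sqrt{\frac2{h'}}\ \frac{g'\lambda_i-g\lambda_i'}g,\ \
\frac{\Upsilon\lambda_i}{|g|}\right),\qquad\Upsilon=\zeta'-\zeta\log|Z| .
\end{equation}

The $K\times2$ matrix $N$ with rows $(\lambda_i,\lambda_i')$ is independent of
$g,g'$. Given the Gram matrix $G$ of $\bg_1,\dots,\bg_K$, its columns are
independent Gaussian vectors with covariance $G^{-1}$. The matrix $G$ is Wishart
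with $K+1$ degrees of freedom. Integration over $G$ shows that the density of
$N$ is proportional to $\det(I+N^TN)^{-(K+3)/2}$. The same integral gives the
same density when the {\em rows} of $N$ are independent Gaussian vectors with
covariance $\Sigma^{-1}$, where $\Sigma$ is a $2\times2$ Wishart matrix with $3$
degrees of freedom. (This is the duality of the matrix $t$ distribution
\cite{dickey}.)

Thus the limits in (\ref{joint}) are independent and identically distributed
given $(h_0,h',g,g',\Sigma)$, with a law $\mathcal L$ that does not depend on
$K$. Let $\mathcal L_m$ be the law of $(\hat\Delta_1,\hat\beta_1)$ given $(y,z)$.
By (\ref{joint}), all mixed moments of integrals of bounded continuous functions
against $\mathcal L_m$ converge to those for $\mathcal L$. So
$\mathcal L_m\Rightarrow\mathcal L$ as random measures.

\medskip\noindent{\bf The time $T$.}
The law $\mathcal L$ is that of $h_1^{-1/2}$ times a nondegenerate Gaussian
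vector, whose covariance we call $\Gamma$. Since $\E h<\infty$, it has a
continuous density $\ell$, and the measure in Lemma \ref{llt} is
$\varpi(ds)=\ell(0,s)\,ds$. A Gaussian integral, which does not depend on
$h_1$, gives
\[
\int|s|\,\varpi(ds)=\frac{\sqrt{\det\Gamma}}{\pi\,\Gamma_{11}}
=\frac{|\Upsilon|}\pi\sqrt{\frac{h'}2}\
\frac{|g|}{\sqrt{\det\Sigma}\ v^T\Sigma^{-1}v},\qquad v=(g',-g).
\]
By rotation invariance we may take $v$ along the second axis. Then
$v^T\Sigma^{-1}v=|v|^2\Sigma_{11}/\det\Sigma$. The Gram--Schmidt process gives
$\Sigma_{11}=\chi_3^2$ and $\det\Sigma=\chi_3^2\chi_2^2$. So the integral is the
variable $Y$ of (\ref{time}).

We have $T_0>t\,md/a_m$ if and only if $0<d\,\hat\Delta_i/\hat\beta_i<1/t$ for
some $i$. Fix $R>0$. By Lemma \ref{llt} and conditional independence, the
probability that this holds for no $i$ with $|\hat\beta_i|\le R$ tends to
\[
\E\exp\Big(-\frac1t\int_{-R}^R|s|\,\varpi(ds)\Big).
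\]
As $R\to\infty$, this tends to $\E e^{-Y/t}$.

It remains to show that the indices with $|\hat\beta_i|>R$ can be neglected. For
this we condition on $(A,b)$, which determines the $\beta_i$, and use the
randomness of $c$. Let $u^{(i)}$ be a unit null vector of $[B,A_i]$. By the
Cauchy--Schwarz inequality,
\[
|\beta_i/\Delta_i|\le|f(x^*)|\,\big/\,|u^{(i)}\cdot(c_\cb,c_i)| .
\]
Take the event $\cg$ of Lemma \ref{deloc}(b) for $B/a_m$, with $D\ge1/\gamma$,
and intersect it with $\{|f(x^*)|\le C_1\sqrt m\}$. By (\ref{logtail}) the
result can be given probability as close to $1$ as we wish. On it,
$|\beta_i/\Delta_i|>t\,md/a_m$ implies
$|\sqrt m\,u^{(i)}\cdot(c_\cb,c_i)|/a_m\le C_1/(td)$. By (\ref{ball}) and
$d=O(m)$, this has conditional probability at most
$Cd^{-1}\Lambda([B,A_i])^{1/(2\gamma)}$. Summing over the $i$ with
$|\hat\beta_i|>R$, we obtain the bound
\[
C\,\E\big[\Lambda([B,A_1])^{1/\gamma};\cg\big]^{1/2}\
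\cp(|\hat\beta_1|>R)^{1/2}.
\]
It tends to $0$ as $R\to\infty$, uniformly in large $m$, since $\hat\beta_1$ is
tight. This proves (\ref{time}) for $T_0$. In the conditioned ensemble
$T_0\le T\le T_0+|\log\epsilon|/\Dm$. By (\ref{rate}) the last term is
$o(md/a_m)$ in probability, and (\ref{time}) follows.

\medskip\noindent{\bf The exact time.}
We stay in the conditioned ensemble. The strictly convex function
$\sum(x_j\log x_j-x_j)-t\,c^Tx$ has a unique minimizer $x(t)$ on the feasible
set. It is the only positive feasible point at which $\log x-tc$ lies in the row
space of $A$. Differentiation of this condition shows that $x(t)$ solves
(\ref{flow}), with our initial point. The condition can be written as
\begin{equation}\label{formal}
x_i=\exp\Big(-\Delta_it+\sum_{j\in\cb}(B^{-1}A_i)_j\log x_j\Big)\quad(i\in\cn),
\qquad x_\cb=x^*-\sum_{i\in\cn}x_iB^{-1}A_i .
\end{equation}
By (\ref{logtail}) and Lemma \ref{signs}, with probability tending to $1$ all
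$1/x_j^*$ and $|(B^{-1}A_i)_j|$ are at most $m^C$. The number $\epsilon$ is
smaller than every power of $1/m$. So, for all $x_\cn\in[0,\epsilon]^d$, the
vector $x_\cb$ is positive and the sum in the exponent is within $1$ of
$\beta_i$.

If $x_\cn(t)$ is in this cube, then $\beta_i-\Delta_it\le1+\log\epsilon\le0$ for
all $i$. Hence $\tau_\epsilon\ge T_0$. Conversely, let
$t\ge\max(T_0,0)+(1+|\log\epsilon|)/\Dm$. Then (\ref{formal}) defines a
continuous map of the cube into itself. It has a fixed point by Brouwer's
theorem, and by uniqueness this point is $x_\cn(t)$. So $\tau_\epsilon$ has the
same limit law as $T_0$. This completes the proof of Theorem
\ref{limits}.\hfill$\Box$

\section{There are no other classes}

We now prove the remaining assertions of Theorem \ref{main}.

\medskip\noindent{\bf A scale forces Feller's class.}
Suppose that $\log(\Dm/s_m)$ is tight. By Lemma \ref{signs}, $\Dm$ has the law
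of $\min_i|u\cdot(A_i,c_i)|/|u_{m+1}|$, where $u$ is a null vector of
$[B^T,c_\cb]$. The $m$ rows of $A$ and the row $c^T$ are exchangeable. So the
same is true with any $u_j$ in the denominator. Taking a quotient, we find that
\begin{equation}\label{tight}
\log|u_1/u_2|\ \mbox{ is tight.}
\end{equation}

Suppose that (\ref{feller}) fails. Then there is a sequence $t\to\infty$ such
that $mU(t)/t^2\to0$ for $m=\lfloor1/\cp(|\xi|>t)\rfloor$. Let
$M=[B^T,c_\cb]/t$. Call an entry of $M$ {\em large} if it exceeds $1$ in
absolute value, and let $M'$ be $M$ with its large entries replaced by zeros.
Call a row of {\em type} $k$ if it has exactly $k$ large entries. Types $0$ and
$1$ each have probability $e^{-1}+o(1)$. We will show that a vector supported on
few coordinates distinguishes the two types, and then that this is impossible.

Fix a small $\varepsilon>0$. The constants $C$ below are absolute. Let $J$ index
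the $\lfloor\varepsilon m\rfloor$ largest $|u_j|$, and normalize $u$ by
$\max_{j\notin J}|u_j|=1$. Write $u=v+v'$, with $v$ supported on $J$ and $v'$ on
its complement. For large $m$, each of the following holds with probability at
least $0.9$.

\begin{enumerate}
\item For a suitable $\delta=\delta(\varepsilon)>0$, the set
$J'=\{j:|u_j|<\delta\}$ has at most $\varepsilon m$ elements. Indeed, otherwise
at least $\varepsilon m\lfloor\varepsilon m\rfloor$ pairs satisfy
$|u_j/u_{j'}|>1/\delta$. This is unlikely for small $\delta$, by (\ref{tight})
and Markov's inequality.

\item Any $2\varepsilon m$ columns contain at most $C\sqrt\varepsilon\,m$ large
entries. This follows from the Cauchy--Schwarz and Markov inequalities, because
the number of large entries in a column has second moment at most $2$.

\item $\|M'v'\|_1=o(m)$. Indeed, $\|M'v'\|_1\le\max x^TM'y$, where $x,y$ range
over sign vectors. Given the absolute values of the entries, each $x^TM'y$ is a
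sum of independent random signs with variance $\|M'\|_{HS}^2$. There are
$2^{2m+1}$ such sums. The expected maximum is therefore at most
$C\sqrt m\,(m^2U(t)/t^2)^{1/2}=o(m)$.
\end{enumerate}

Consider the slab $\mathcal S=\{y:|y\cdot v|<\delta/2\}$, and recall that
$Mv=-Mv'$. By 3, all but $o(m)$ rows of type $0$ lie in $\mathcal S$. Now take a
row of type $1$ whose large entry is outside $J\cup J'$. That entry contributes
more than $\delta$ in absolute value to its product with $v'$. So, by 1--3, at
most $C\sqrt\varepsilon\,m+o(m)$ rows of type $1$ lie in $\mathcal S$. Let $f_k$
be the fraction of rows that are of type $k$ and lie in $\mathcal S$. With
probability at least $0.6$,
\begin{equation}\label{sep}
f_0-f_1\ge e^{-1}-C\sqrt\varepsilon-o(1).
\end{equation}

On the other hand, fix a slab that depends on at most $\varepsilon m$
coordinates. With probability $1-O(\varepsilon)$ a row has no large entry in
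these coordinates, and its type is then determined by the others. So for a fixed
slab $|\E f_0-\E f_1|\le C\varepsilon+o(1)$.

We make this uniform over slabs. The Vapnik--Chervonenkis inequality
\cite[Chs.~3--4]{dl} concerns a family of sets that cuts out at most $N$ subsets
from any $m$ points. It bounds the expected maximal deviation of empirical
frequencies from probabilities by $C\sqrt{\log(2N)/m}$. A slab is an
intersection of two half-spaces. With $k=\lfloor\varepsilon m\rfloor$, Sauer's
lemma gives
\[
N\le\binom{m+1}k\left(\frac{em}{k+1}\right)^{2k+2}
\le e^{C\varepsilon\log(1/\varepsilon)\,m}.
\]
Intersecting with the set of rows of a given type does not increase $N$. Hence,
with probability at least $0.9$, we have
$|f_0-f_1|\le C\sqrt{\varepsilon\log(1/\varepsilon)}+o(1)$ for all these slabs
at once. For small $\varepsilon$ this contradicts (\ref{sep}). Part (i) is
proved.

\medskip\noindent{\bf A scaling function forces a domain of attraction.}
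Suppose that $\Dm$ has a scaling function. By (i), $\xi$ is in Feller's class.
The limits (\ref{rate}) along different regular sequences agree up to a change
of scale. Such a limit is a Laplace transform of $|Z|$, and the law of $Z$
determines that of $h$ through $\E e^{isZ}=\E e^{-s^2h/2}$. So all regular
sequences give the same law of $h$, up to dilation. This argument also shows
that the $\cf_\alpha$ are pairwise inequivalent, since the $S_\alpha$ are.

Fix a regular sequence, with its $\Psi$, $\psi$ and $h$, and put
\[
\Phi(s)=-\log\E e^{-s/h}=\E\psi(sh).
\]
Let $k\ge2$ be an integer. We have $\Psi_{km}(t)=k\Psi_m(t\,a_m/a_{km})$. The
ratio $a_m/a_{km}$ is bounded above and below, by the properties of $Q$ in
Appendix A. So a subsequence of the numbers $km$ is regular, with limit
$k\Psi(\omega_kt)$ for some $\omega_k>0$. Its solution of (\ref{rde}) must be
$\lambda_kh$ for some $\lambda_k>0$. This means that
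\[
\Phi(s/\lambda_k)=k\,\Phi(\omega_k^2\lambda_ks).
\]
Thus, for every $k$, the sum of $k$ independent copies of $1/h$ is distributed
as a multiple of $1/h$. A positive variable with this property is constant or
one-sided stable \cite{feller}. Hence $\Phi(s)=Cs^{\alpha/2}$ for some
$\alpha\in(0,2]$, and $\alpha$ is the same for all regular sequences.

It remains to recover $\psi$ from $\Phi$. For a standard exponential variable
$\ce$ we have $\cp(\ce h>s)=e^{-\Phi(s)}$. So $\ce h$ is distributed as a
multiple of $\ce^{2/\alpha}$. Replace $s$ by $s\ce$ in
$\E\psi(sh)=Cs^{\alpha/2}$ and average. After a change of variables this gives
\[
\int_0^\infty\psi(u^{2/\alpha})\,e^{-u/v}\,du=C'v^2\qquad(v>0).
\]
By uniqueness of the Laplace transform, $\psi(s)=C's^{\alpha/2}$. Since $\psi$
determines $\Psi$ and $\Psi(1)=1$, we get $\Psi(t)=|t|^\alpha$. Every regular
sequence has this limit. Therefore $\Psi_m(t)\to|t|^\alpha$, that is,
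$\xi\in\cd_\alpha$. The converse and (\ref{Falpha}) were derived from Theorem
\ref{limits} in the main text. This completes the proof of Theorem
\ref{main}.\hfill$\Box$

\end{document}
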